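# Exponential Size Separations for a Hierarchy of Lovász and Schrijver

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Lovász-Schrijver proof systems $LS$ and $LS_+$ multiply linear inequalities only by literals, while $LS_*$ may multiply any two derived linear inequalities. Worah showed that this freedom can lower the rank of a polytope from $n$ to 1. We show that it can shorten proofs exponentially, even in comparison with DAG-like proofs. We give explicit systems of polynomially many inequalities in $N$ variables which have $LS_*$ rank 1 and require $2^{N^{\Omega(1)}}$ lines in $LS_+$. The lower bound allows arbitrary real coefficients and cutting planes steps. For every fixed $t$, on systems depending on $t$, it also allows multiplication by $t$ literals at once. The separation carries over to CNF formulas of logarithmic width, so $LS_+$ does not polynomially simulate even tree-like $LS_*$. More generally, for proofs whose lines are linear and for every fixed $d$, multiplying $d+1$ lines is exponentially stronger than multiplying $d$ lines.

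## 1 Introduction

The lift and project methods of Lovász and Schrijver [10] and Sherali and Adams [15] strengthen a relaxation of a 0-1 program by multiplying its constraints by literals $\xi$ and $1-\xi$ and then eliminating the nonlinear terms. Both papers note that other valid inequalities could serve as multipliers. Grigoriev, Hirsch and Pasechnik [7] formalized this idea as the proof system $LS_*$. Worah [18] defined its static counterpart $SA_*$ and showed that both can have much smaller rank than $LS_+$ and $SA$. In this paper we ask whether the general multipliers also give shorter proofs.

For optimization, the question is whether such multipliers are needed at all. A cutting plane algorithm does not compute whole rounds of a hierarchy. It adds selected cuts and reuses them, so it may reach an inequality of high rank quickly. For example, the polytope $\alpha\le\sum_i\xi_i\le1$ with $0<\alpha<1$ has $LS_*$ rank 1 and $LS_+$ rank $n$ [18]. Yet $n$ ordinary $LS$ cuts give its integer hull, by lowering the coefficients of $\sum_i\xi_i/\alpha\ge1$ one at a time. Rank bounds thus leave open whether a product of two constraints can always be replaced by polynomially many ordinary cuts.

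For proof complexity, the question is whether $LS$ or $LS_+$ polynomially simulates $LS_*$. Exponential lower bounds for DAG-like $LS_+$ were obtained only recently, by Sheshadri [16]. They hold for $LS_*$ as well, and so do not distinguish the two systems. To our knowledge no superpolynomial advantage of $LS_*$ over DAG-like $LS$ was known.

**Results and Techniques:** We prove lower bounds for a system $L(d,t)$ whose lines are linear inequalities (Definition 2.3). An inference may use products of $d$ earlier lines, or products of one earlier line with $t$ literals. It may add any function that is nonnegative on the Boolean cube, in particular any sum of squares. Cutting planes steps are also allowed. Already $L(1,1)$ contains $LS_+$.

**Theorem 6.4.** *Fix $d,t\ge1$. For every sufficiently large power of two $n$ there are an explicit system $K_n$ of linear inequalities and an explicit CNF $F_n$ of width $O(\log n)$, both of size $n^{O(1)}$, such that:*

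1. *$K_n$ is refuted by $d$ rounds of $SA_*$, and $K_n$ has a tree-like $LS$ derivation of polynomial size from $F_n$.*
2. *Every $L(d,t)$ refutation of $K_n$, of $F_n$, or of their union has $2^{\Omega(\sqrt n)}$ lines.*

One round of $SA_*$ is one round of $LS_*$, so the case $d=1$ answers both questions.

**Corollary 6.5.** *DAG-like $LS_+$, even with cutting planes steps, does not polynomially simulate tree-like $LS_*$ on CNF formulas. For all fixed $d,t\ge1$, the system $L(d,t)$ does not polynomially simulate $L(d+1,1)$. Both separations are exponential.*

The table compares refutation sizes. Here $LS_{+,*}$ is $LS_*$ with squares, and exponential means $2^{N^{\Omega(1)}}$.

| | $LS_+$ | $LS_*$ and $LS_{+,*}$ | $L(3,1)$ |
|---|---|---|---|
| Lifted parity, clique-coloring [16] | exponential | exponential | not considered here |
| $F_n$ with $d=1$ (this paper) | exponential | polynomial | polynomial |
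| $F_n$ with $d=2$ (this paper) | exponential | exponential | polynomial |

The systems $K_n$ express a pigeonhole principle in which every pointer is read from a table at a variable address. Addresses and table entries are written in the Hadamard code. A literal is then a parity and reveals one bit, whereas the rare event that an address has a given value is a product of $d$ linear forms. The short refutation multiplies each constraint by the rare event in which that constraint matters.

The lower bound has two parts. We first show that any short refutation has a line that is false throughout a rectangle on which all earlier lines are rarely false, in every row and in every column. This part builds on the lifting method of Garg et al. [5] and Lovett et al. [11]. We then find a product measure on the rectangle under which every permitted product has nonnegative mean. A dimension count on the address side handles $d-1$ factors. The last factor is paid for by slack on the table side, and this is what separates adjacent levels.

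Section 2 gives the definitions. Section 3 relates $L(d,t)$ to the usual hierarchies and reviews known size bounds. Section 4 constructs $K_n$ and $F_n$ and proves the upper bounds. Sections 5 and 6 contain the two parts of the lower bound, and Section 7 lists open problems.

## 2 Preliminaries and definitions

The Boolean variables are $\xi_1,\dots,\xi_N$, and a *literal* is $\xi_i$ or $1-\xi_i$. We identify an affine form $\ell$ with the inequality $\ell\ge0$. A clause is the inequality stating that its literals sum to at least 1. The *initial lines* of a system are its constraints, the literals, and the constant 1. A refutation derives $-1$.

**Definition 2.1** ([7]). *In $LS$ one may use the equations $\xi_i^2=\xi_i$, take nonnegative combinations, and multiply a derived linear inequality by a literal. In $LS_*$ one may multiply any two derived linear inequalities. The systems $LS_+$ and $LS_{+,*}$ also have the axioms $g^2\ge0$ for affine $g$.*

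Proofs are DAG-like, so that lines may be reused, unless we call them tree-like. The rank of a proof is the largest number of multiplications on a path.

**Definition 2.2** ([18]). *An inequality is derived in $r$ rounds of $SA_*$ if, modulo $\xi_i^2=\xi_i$, it is a nonnegative combination of products of at most $r+1$ initial lines. In $SA$, all but one of the factors in each product must be literals.*

**Definition 2.3.** *An $L(d,t)$ derivation is a sequence of affine forms with real coefficients. Each form $\ell$ is an initial line or is obtained by one of three rules.*

1. *On $\{0,1\}^N$ we have $\ell\ge\sum_i c_iT_i\ell_i$, where $c_i\ge0$, each $T_i$ is a product of at most $t$ literals, and each $\ell_i$ is an earlier line.*
2. *On $\{0,1\}^N$ we have $\ell\ge\sum_i c_i\Pi_i$, where $c_i\ge0$ and each $\Pi_i$ is a product of at most $d$ earlier lines.*
3. *There are two earlier lines such that $\ell\ge0$ at every point of $\{0,1\}^N$ satisfying both.*

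The sums may have any number of terms, and only lines are counted. Throughout, $d$ and $t$ are fixed and implicit constants may depend on them.

We use Janson's inequality in the following form [9, Theorem 2.14].

**Lemma 2.4.** *Choose a random subset of a finite set by including the elements independently. Let $E_i$ be the event that it contains a given nonempty set $S_i$. Put $\lambda=\sum_i\Pr[E_i]$ and $\Delta=\sum\Pr[E_i\cap E_j]$, summing over ordered pairs with $S_i\cap S_j\ne\emptyset$, including $i=j$. Then the probability that no $E_i$ occurs is at most $\exp(-\lambda^2/2\Delta)$.*

## 3 Size in the $LS_*$ hierarchy

### 3.1 Algorithmic aspects

A lower bound for $L(d,t)$ applies both to the usual proof systems and to cutting plane algorithms based on them.

**Observation 3.1.** *An $LS_+$ refutation with $S$ lines gives an $L(1,1)$ refutation with at most $S$ lines, and the same holds for $LS_{+,*}$ and $L(2,1)$. Cutting planes steps are instances of rule 3.*

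*Moreover, let $K$ be the polytope defined by the lines derived so far, with the literals among them. Every cut valid after one round of $LS_+$, or $t$ rounds of $SA$, applied to $K$ follows by one use of rule 1. Every cut valid after $d-1$ rounds of $SA_*$ applied to $K$ follows by one use of rule 2.*

*Proof.* Keep only the linear lines of the refutation. Each derived one is, modulo $\xi_i^2=\xi_i$, a nonnegative combination of earlier linear lines, permitted products of these, and squares. Dropping the squares gives rule 1 or rule 2. Addition and rounding are sound and have at most two premises.

For a cut $\ell$, consider the probability distributions on $\{0,1\}^N$ under which every product allowed by the rule has nonnegative mean. The moments of such a distribution are feasible for the lifted relaxation, so $\ell$ has nonnegative mean under it. Linear programming duality gives the coefficients $c_i$. □

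### 3.2 Known size bounds

Pudlák [14] proved exponential lower bounds for cutting planes, and Dash [4] extended them to lift and project cuts on a single variable. Oliveira and Pudlák [12] showed that cutting planes does not polynomially simulate $LS$. Lower bounds for tree-like Lovász-Schrijver systems appear in [2, 7, 13]. Beame, Huynh and Pitassi [1] separated systems of different degrees with respect to rank and tree-like size. The closest result to ours is the following.

**Theorem 3.2** ([16]). *For every fixed $\varepsilon>0$ there are explicit 4-CNFs in $N$ variables whose $LS_{+,*}$ refutations, even with rule 3, have $2^{\Omega(N^{1/(3+\varepsilon)})}$ lines.*

The same paper proves an exponential bound for the clique-coloring formulas, which have short proofs with lines of degree four [7]. Our exponents are smaller than those of [16]. What we add is a lower bound that fails as soon as one more factor is allowed. The signed weights of [16] treat literals and derived multipliers alike. We use nonnegative weights, and our argument depends on which multipliers occur.

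## 4 Upper bounds on $LS_*$ and $SA_*$ size

Let $n$ be a large power of two and put $M=n^{6(d+t)}$. Let $V$ consist of $2n$ *pigeons* and $n$ *holes*, named by bit strings of lengths $\log_2(2n)$ and $\log_2n$.

Every $v\in V$ has an *address* $x_v\in A_v$. The address of a hole $u$ has $4\log_2n$ bits, so $|A_u|=n^4$. The address of a pigeon $v$ has $d$ parts $x_{v,1},\dots,x_{v,d}$ of $\log_2M$ bits each, so $|A_v|=M^d$.

A *cell* is a pair $(v,\alpha)$ with $\alpha\in A_v$. A *table* $y$ stores a hole in every cell of a pigeon and a pigeon in every cell of a hole. An address vector $x$ and a table $y$ determine the pointers
$$z_v=y(v,x_v),\qquad v\in V.$$
Our principle claims that $z_v=u$ implies $z_u=v$ for every pigeon $v$ and hole $u$. It is false, since it would give an injection from the pigeons to the holes.

A *window* is one of the following strings of bits:

- a pair $(x_{v,1},x_u)$, for a pigeon $v$ and a hole $u$;
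- a part $x_{v,i}$ with $i\ge2$;
- the content of one cell.

For every nonempty set $\sigma$ of bit positions inside a window there is a variable $\xi_\sigma$, intended to be the parity of these bits. A set lying in several windows gets a single variable. The first two kinds of window give the *address variables*, of which there are fewer than $3n^6M$. The third kind gives the *table variables*. In total $N=n^{O(1)}$.

For a string $W$ of $s$ bits inside a window and $\alpha\in\{0,1\}^s$, define the affine form
$$[W=\alpha]:=2^{-s}\sum_{\sigma\subseteq W}(-1)^{\alpha(\sigma)}(1-2\xi_\sigma).$$
Here $\xi_\emptyset=0$, and $\alpha(\sigma)$ is the sum of the bits of $\alpha$ in positions $\sigma$. At the intended values of the variables, this form is the indicator of $W=\alpha$. Orthogonality of characters gives
$$\sum_\alpha[W=\alpha]=1,\qquad \sum_\beta[(W,W')=(\alpha,\beta)]=[W=\alpha],\tag{4.1}$$
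and, modulo $\xi_\sigma^2=\xi_\sigma$,
$$\sum_\alpha[W=\alpha]^2=2^{-s}\sum_\sigma(1-2\xi_\sigma)^2\equiv1.\tag{4.2}$$

**Definition 4.1.** *For a pigeon $v$, a hole $u$, $\alpha=(\alpha_1,\dots,\alpha_d)\in A_v$ and $\beta\in A_u$, write $p_1=[(x_{v,1},x_u)=(\alpha_1,\beta)]$ and $p_i=[x_{v,i}=\alpha_i]$ for $i\ge2$. The system $K_n$ consists, for all such choices, of the inequalities $p_i\ge0$ and*
$$Q:=\sum_{i=1}^d(1-p_i)+[y(u,\beta)=v]-[y(v,\alpha)=u]\ge0.$$

**Theorem 4.2.** *$K_n$ is refuted by $d$ rounds of $SA_*$. For $d=1$ it has an $LS_*$ refutation of rank 1 and polynomial size.*

*Proof.* We claim that
$$\sum_{v,u,\alpha,\beta}p_1\cdots p_d\,Q\equiv-n.$$
Fix $v,u,i$. The sum of $p_1\cdots p_d(1-p_i)$ over $\alpha,\beta$ factors over the $d$ windows. Its $i$th factor is $\sum p_i-\sum p_i^2\equiv0$, by (4.1) and (4.2).

Summing $p_1\cdots p_d[y(u,\beta)=v]$ over $\alpha$ gives $[x_u=\beta][y(u,\beta)=v]$. Summing this over $v$ and then $\beta$ gives 1. So these terms contribute 1 for each hole.

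Summing $p_1\cdots p_d[y(v,\alpha)=u]$ over $\beta$, then $u$, then $\alpha$ gives 1 for each pigeon. The total is $n-2n$. □

**Definition 4.3.** *The CNF $F_n$ has two kinds of clauses.*

- *Parity clauses, of width three, express $\xi_\sigma=\xi_{\sigma\setminus\{b\}}\oplus\xi_{\{b\}}$ for $|\sigma|\ge2$ and $b\in\sigma$.*
- *For all $v,u,\alpha,\beta$ as above and every pigeon $v'\ne v$, a pointer clause on the variables $\xi_{\{b\}}$ forbids the combination $x_v=\alpha$, $x_u=\beta$, $y(v,\alpha)=u$, $y(u,\beta)=v'$.*

**Lemma 4.4.** *Every inequality $\ell$ of $K_n$ has a tree-like $LS$ derivation of polynomial size from $F_n$.*

*Proof.* The windows used to define $\ell$ contain $O(\log n)$ bits. An assignment $\rho$ to these bits gives an intended value to every variable $\xi_\sigma$ of the windows. Let $\lambda_\sigma$ be the literal on $\xi_\sigma$ that vanishes at this value, and put $D_\rho=\sum_b\lambda_{\{b\}}$.

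The parity clauses include $\lambda_\sigma\le\lambda_{\sigma\setminus\{b\}}+\lambda_{\{b\}}$, so addition gives $0\le\lambda_\sigma\le D_\rho$. The form $\ell-\ell(\rho)$ is a linear combination of the $\lambda_\sigma$. Hence we derive $\ell-\ell(\rho)+cD_\rho\ge0$, where $c$ is the sum of the absolute values of the coefficients of $\ell$.

If $\ell(\rho)<0$, then $\ell(\rho)=-1$ and $\rho$ falsifies a pointer clause, which gives $D_\rho\ge1$. In every case we therefore derive $\ell+(c+1)D_\rho\ge0$.

Now eliminate the bits one at a time. From $g+(c+1)\xi\ge0$ and $g+(c+1)(1-\xi)\ge0$ we get $g\ge0$, by multiplying by $1-\xi$ and $\xi$ respectively and adding. The resulting tree has $2^{O(\log n)}$ leaves, and all coefficients have $O(\log n)$ bits. □

## 5 PHP with addresses

From now on we evaluate forms only at the intended encodings of pairs $(x,y)$. Every affine form then splits as $\ell(x,y)=a(x)+b(y)$. Initial lines are those of $K_n\cup F_n$. We write $\mu$ for the uniform probability measure on address vectors, and also for that on tables. A *rectangle* is a nonempty product $X\times Y$ of a set of address vectors and a set of tables. Put
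$$\eta=2^{-t-3},\qquad k=\lfloor\sqrt{\eta n/8}\rfloor,\qquad\delta=n^2/M^d.$$

**Definition 5.1.** *A rectangle $X\times Y$ **shields** $\ell$ if*

*(a) for every $y\in Y$, at most a $\delta$ fraction of the $x\in X$ have $\ell(x,y)<0$;*

*(b) for every $x\in X$, at most a $2\eta$ fraction of the $y\in Y$ have $\ell(x,y)<0$.*

*The set $Y$ is **balanced** if every product of at most $t$ table literals is either zero on all of $Y$ or equal to 1 on at least a $4\eta$ fraction of $Y$.*

This section proves the following statement, which does not mention inference rules.

**Theorem 5.2.** *Let $\ell_1,\dots,\ell_S$ be affine forms with $\ell_S=-1$ and $S\le2^{k-1}$. Then there are a non-initial $\ell_r$ and a rectangle $X\times Y$, with $Y$ balanced, that shields $\ell_1,\dots,\ell_{r-1}$ and on which $\ell_r$ is everywhere negative.*

An assignment $\zeta$ of pointers to $I\subseteq V$ is *consistent* if the pigeons of $I$ point to distinct holes, and each of these holes that lies in $I$ points back. It is *closed* if it is consistent and all these holes lie in $I$.

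A *pattern* on $I$, where $|I|\le4k+2$, specifies an address $\alpha_v$ and a pointer $\zeta_v$ for every $v\in I$. It is consistent or closed if $\zeta$ is. A vector $x$ *matches* it if $x_v=\alpha_v$ for all $v\in I$, and a table $y$ matches it if $y(v,\alpha_v)=\zeta_v$ for all $v\in I$. The number of patterns is $2^{O(k\log n)}\le2^{n/4}$.

**Definition 5.3.** *A form $\ell$ is **local** on $X\times Y$ if every $x\in X$ has a set $I(x)\subseteq V$ of size at most $k$ such that $\ell(x,y)\ge0$ whenever $y\in Y$ and the pointers of $(x,y)$ are consistent on $I(x)$.*

*It is **tame** if in addition the following holds for every closed pattern, on a set $F$, and every $y\in Y$ matching it. There are at most $nk$ cells of pigeons outside $F$ such that every matching $x\in X$ with $\ell(x,y)<0$ addresses one of them.*

Both properties pass to subrectangles. Keeping small witnesses on both sides is in the spirit of bottleneck counting [8, 17].

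Suppose that $\ell$ is local and that $x$ matches a closed pattern on $F$. Let $C(x)$ be the set of cells $(v,x_v)$ of the pigeons $v\in I(x)\setminus F$. Say that $y$ *clashes* with $x$ unless its entries in $C(x)$ are distinct holes outside $I(x)\cup F$.

If $y$ matches the pattern and does not clash with $x$, the pointers are consistent on $I(x)$. Hence, for matching $x\in X$ and $y\in Y$,
$$\ell(x,y)<0\ \Longrightarrow\ y\text{ clashes with }x.\tag{5.1}$$
Each of at most $k$ entries has to avoid at most $6k+2$ holes, so
$$\mu\{y: y\text{ clashes with }x\}\le k(6k+2)/n\le\eta.\tag{5.2}$$

**Lemma 5.4.** *A form that is local on $X\times Y$ becomes tame after a set of measure at most $2^{-n}$ is deleted from $Y$.*

*Proof.* Fix a closed pattern. Scan the matching $x\in X$ in nondecreasing order of $a(x)$. Pick $x$ if $C(x)$ is disjoint from the sets $C(x')$ of all earlier picks, and stop after $n$ picks. Let $\Gamma$ be the union of the picked sets, so $|\Gamma|\le nk$.

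If there were $n$ picks, delete the tables that clash with all of them. These events depend on disjoint sets of cells, so by (5.2) we delete measure at most $\eta^n$. Over all patterns this is at most $2^{n/4}\eta^n\le2^{-n}$.

Let $x$ and a surviving $y$ match the pattern, with $\ell(x,y)<0$. By (5.1), $C(x)$ is nonempty. If $C(x)$ missed $\Gamma$, the scan would have made $n$ picks before reaching $x$. Each pick $x'$ would satisfy $\ell(x',y)\le\ell(x,y)<0$, so $y$ would clash with all of them and would have been deleted. Thus $x$ addresses a cell of $\Gamma$. □

If all members of $X$ agree on $F$, the *density of $X$ off $F$* is $|X|/\prod_{v\notin F}|A_v|$. Such an $X$ is *$F$-spread* if for all $J\subseteq V\setminus F$ and all $\beta$,
$$\Pr_{x\in X}[x_J=\beta]\le\prod_{v\in J}\frac2{|A_v|}.$$
The next lemma is the standard density restoring step (see [6]).

**Lemma 5.5.** *Suppose that $X$ has density at least $2^{-s}$ off $F$. Then there are $J\subseteq V\setminus F$ with $|J|\le s$ and a value $\beta$ such that $\{x\in X:x_J=\beta\}$ is $(F\cup J)$-spread and has density at least $2^{-s}$ off $F\cup J$.*

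*Proof.* Choose $J,\beta$ to maximize $2^{-|J|}$ times the density of this set off $F\cup J$. The maximum is at least $2^{-s}$ and densities are at most 1, which gives both numerical bounds. A violation of spreadness would give a larger value. □

The following is a version of the full range lemma of [5, 11]. The reduction to monotone events follows [11].

**Lemma 5.6.** *Let $U\subseteq V$ and $X$ be nonempty, and suppose that $\Pr_{x\in X}[x_J=\beta]\le(4/n^4)^{|J|}$ for all $J\subseteq U$ and all $\beta$. Give each $x\in X$ an assignment $\zeta^x$ of pointers to $U$. Then for all tables $y$ outside a set of measure $\exp(-n^2/96)$, some $x\in X$ has $y(v,x_v)=\zeta^x_v$ for all $v\in U$.*

*Proof.* Each $x$ demands one value in each of $|U|$ cells. Take one cell, with $q$ possible values, and change all demands on it to the same value. This cannot increase the probability of success. Indeed, condition on the other cells. Either success does not depend on this cell, before or after the change, or its probability was at least $1/q$ and is now exactly $1/q$.

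So we may assume that all demands on each cell agree, and apply Lemma 2.4 to the set of cells holding their demanded value. For independent uniform $x,x'\in X$,
$$\frac{\Delta}{\lambda^2}\le\sum_{\emptyset\ne J\subseteq U}(2n)^{|J|}\Pr[x_J=x'_J]\le(1+8/n^3)^{3n}-1\le\frac{48}{n^2}.\qquad\square$$

**Lemma 5.7.** *Let $\pi$ be a consistent pattern on $I$, with $|I|\le k$, that is matched by all members of $X$ and $Y$. Suppose that $X$ is $I$-spread with density at least $2^{-k}$ off $I$, and that $\mu(Y)\ge2^{-n}$. Then some subrectangle $X'\times Y'$, with $Y'$ balanced, shields every form that is tame on $X\times Y$.*

*Proof.* **Step 1: discarding addresses.** Call a pattern *rare* if the tables of $Y$ matching it have measure less than $2^{-2n}$. The set $Y_0$ of tables in $Y$ that match no rare pattern has measure at least $2^{-n}-2^{n/4-2n}\ge2^{-n-1}$. Call $x\in X$ *bad* if it matches a rare pattern extending $\pi$.

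Suppose that at least half of $X$ is bad. The bad vectors then satisfy the hypothesis of Lemma 5.6 with $U=V\setminus I$. For each bad $x$, choose $\zeta^x$ to agree with one such rare pattern. Since $2^{-n-1}>\exp(-n^2/96)$, some $y\in Y_0$ meets the demands of some bad $x$. As $y$ also matches $\pi$, it matches a rare pattern, a contradiction. So the set $X_1$ of vectors in $X$ that are not bad has density at least $2^{-k-1}$ off $I$.

**Step 2: closing the pattern.** Let $H$ be the set of holes outside $I$ to which pigeons of $\pi$ point. Let $H'$ consist of $k+1$ holes outside $I\cup H$. Restrict $X_1$ to the most frequent value of the addresses on $H\cup H'$. The result has density at least $2^{-k-1}$ off $I\cup H\cup H'$.

Lemma 5.5 now gives a set $J$ with $|J|\le k+1$ and an $F$-spread subset $X_2$, where
$$F=I\cup H\cup H'\cup J,\qquad |F|\le4k+2.$$
Extend $\pi$ to a pattern $\pi'$ on $F$, using the common addresses of $X_2$. Each hole of $H$ points back to its pigeon, which is unique by consistency. The pigeons of $J$ point to distinct holes of $H'$, which point back. The remaining holes get arbitrary pointers.

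The pattern $\pi'$ is closed. It is not rare, since it is matched by vectors of $X_1$. So the set $Y_1$ of tables in $Y$ matching $\pi'$ has measure at least $2^{-2n}$.

**Step 3: balancing the tables.** View tables as vectors over $\mathbb F_2$ and put $\theta=2/(1+4\eta)$. Choose an affine subspace $E$, of codimension $c$, that maximizes $\theta^c\mu(Y_1\cap E)$. Let $Y'=Y_1\cap E$. From
$$2^{-2n}\le\theta^c\mu(Y')\le(\theta/2)^c$$
we get $c=O(n)$ and $\mu(Y')\ge2^{-O(n)}$.

By maximality, a parity that is not constant on $E$ takes each value on at most a $1/\theta$ fraction of $Y'$. Its $\pm1$ version therefore has mean at most $4\eta$ in absolute value. A product of at most $t$ table literals is either zero on $E$ or defines an affine subspace of codimension $j\le t$ in $E$. In the second case, expanding its indicator into parities shows that it contains at least a $2^{-j}-4\eta\ge4\eta$ fraction of $Y'$. So $Y'$ is balanced.

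**Step 4: avoiding skewed cells.** Call a set of at most $k$ cells *skewed* if its content, for uniform $y\in Y'$, is at total variation distance more than $\eta$ from uniform. By Pinsker's inequality this content has relative entropy at least $2\eta^2$ with respect to the uniform distribution.

Since $\mu$ is a product measure, the relative entropies of disjoint sets of cells sum to at most $\ln(1/\mu(Y'))=O(n)$. So a maximal disjoint family of skewed sets has a union $\Lambda$ of $O(nk)$ cells, and every skewed set meets $\Lambda$.

Let $X'$ consist of the $x\in X_2$ with $(v,x_v)\notin\Lambda$ for all $v\notin F$. By spreadness this discards at most a $2|\Lambda|/n^4\le1/2$ fraction of $X_2$. Hence each cell of a pigeon outside $F$ is addressed by at most a $4/M^d$ fraction of $X'$.

Finally, let $\ell$ be tame on $X\times Y$. Tameness at $\pi'$ gives (a), since $4nk/M^d\le\delta$. For $x\in X'$ the set $C(x)$ misses $\Lambda$ and so is not skewed. By (5.2), at most a $2\eta$ fraction of $Y'$ clashes with $x$, and (5.1) gives (b). □

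*Proof of Theorem 5.2.* Suppose that the conclusion fails. Starting with all address vectors and all tables, we make the lines tame one after another. For each line we delete measure at most $2^{-k}$ from each side. The deletions follow the triangle decomposition of [5], and the treatment of the address side is close to that in [16].

Assume that the lines before $\ell=\ell_r$ are tame on $X\times Y$. We first make $\ell$ local.

An initial line is local already. Either it holds at all encodings, or it is a pointer clause or an inequality $Q$. The latter two can fail only if $z_v=u$ and $z_u\ne v$, so we take $I(x)=\{v,u\}$.

Now let $\ell=a+b$ be non-initial. Call $x\in X$ *covered* if there are a set $I(x)$ of size at most $k$ and a set $X_x\subseteq X$ such that:

- $X_x$ is $I(x)$-spread and has density at least $2^{-k}$ off $I(x)$;
- every $x'\in X_x$ agrees with $x$ on $I(x)$ and has $a(x')\le a(x)$.

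The uncovered vectors have measure less than $2^{-k}$. Otherwise Lemma 5.5 would give a spread subset of them, and a maximizer of $a$ on that subset would be covered. Delete the uncovered vectors.

For a pattern $\pi$ and a matching $y\in Y$, let $Y_{\pi,y}$ be the set of matching $y'\in Y$ with $b(y')\le b(y)$. Delete $y$ if $\mu(Y_{\pi,y})<2^{-n}$ for some such $\pi$. Here $X_x$ and $Y_{\pi,y}$ refer to $X$ and $Y$ before these deletions. The tables deleted on account of one $\pi$ all lie in $Y_{\pi,y}$ for the one with the largest $b(y)$. So the total measure deleted is at most $2^{-3n/4}$.

Suppose that $x,y$ survive, their pointers are consistent on $I(x)$, and $\ell(x,y)<0$. Let $\pi$ be their pattern on $I(x)$. Then $\ell$ is negative throughout $X_x\times Y_{\pi,y}$, and all earlier lines are tame there. Lemma 5.7 gives the conclusion of the theorem, contrary to assumption.

So $\ell$ is local on the surviving rectangle, and Lemma 5.4 makes it tame. The tables lose measure at most $2^{-3n/4}+2^{-n}\le2^{-k}$ in all.

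At the end both sides have measure at least $1/2$, and the form $-1$ is local. Take a surviving $x$. By (5.1) for the empty pattern, every surviving table clashes with $x$. This contradicts (5.2). □

## 6 $LS_+$ and related bounds

It remains to show that no rule can derive the line $\ell_r$ of Theorem 5.2. Given weights $w\ge0$ on $X$, write $\langle g\rangle=\sum_{x\in X}w(x)g(x)$.

**Lemma 6.1.** *Let $\ell_1,\dots,\ell_m$ satisfy condition (a) of Definition 5.1 on $X\times Y$. Suppose that for each $i$ and each $x\in X$, at least half of the $y\in Y$ have $\ell_i(x,y)\ge0$. Suppose also that for some $R\le1/(4m\delta)$,*
$$w(x)|g(x)|\le\frac R{|X|}\langle|g|\rangle\tag{6.1}$$
*for all $x\in X$ and all polynomials $g$ of degree less than $m$ in the address variables. Then*
$$\mathbb E_{y\in Y}\Big\langle\prod_{i=1}^m\ell_i(\cdot,y)\Big\rangle\ge0.$$

*Proof.* Write $\ell_i(x,y)=f_i(x)+b_i(y)$, placing the constant term so that $\min_Yb_i=0$. Then $f_i=\ell_i(\cdot,y)$ for some $y\in Y$, so $f_i$ is negative at no more than $\delta|X|$ points.

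Put $c_i=\max(0,-\min_Xf_i)$. The second hypothesis, applied at a minimizer of $f_i$, shows that $b_i\ge c_i$ on at least half of $Y$. Hence
$$\mathbb E\,b_i\ge c_i/2.\tag{6.2}$$

For $J\subseteq[m]$ let $f_J=\prod_{i\in J}f_i$. If $J\ne[m]$, then (6.1) applies to $f_J$, which is negative at no more than $m\delta|X|$ points. Therefore
$$\langle f_J\rangle\ge(1-2m\delta R)\langle|f_J|\rangle\ge\tfrac12\langle|f_J|\rangle.\tag{6.3}$$

The full product is negative only where some $f_i$ is negative, and there $|f_i|\le c_i$. Applying (6.1) to the other $m-1$ factors gives
$$\langle f_{[m]}\rangle\ge-\delta R\sum_ic_i\langle|f_{[m]\setminus\{i\}}|\rangle\ge-\tfrac14\sum_ic_i\langle|f_{[m]\setminus\{i\}}|\rangle.\tag{6.4}$$

The quantity to be bounded equals
$$\sum_{J\subseteq[m]}\langle f_J\rangle\;\mathbb E\prod_{i\notin J}b_i.$$
By (6.3), all terms with $J\ne[m]$ are nonnegative. By (6.2) and (6.3), the term with $J=[m]\setminus\{i\}$ is at least $\tfrac14c_i\langle|f_J|\rangle$. These $m$ terms together cover the loss in (6.4). □

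Suitable weights come from the leverage score reweighting of Cohen et al. [3]. Appendix A proves the form that we need.

**Lemma 6.2.** *Let $\mathcal G$ be a space of real functions on a finite set $X$, of dimension $D\ge1$. There are weights $w\ge0$, not all zero, such that (6.1) holds with $R=2D$ for all $g\in\mathcal G$.*

**Lemma 6.3.** *Let $Y$ be balanced and let $X\times Y$ shield the premises of an $L(d,t)$ inference. Then the conclusion $\ell$ is nonnegative at some point of $X\times Y$.*

*Proof.* **Rule 1.** Start with $X'=X$. While some product of at most $t$ address literals equals 1 on a nonempty subset of $X'$ of size less than $|X|/n^{2t}$, delete that subset.

Address literals are parities or their negations. So each such product is a polynomial over $\mathbb F_2$ of degree at most $t$ in the $O(n\log n)$ address bits. The product used in a deletion is nonzero at a point where all previously used products vanish. These products are therefore linearly independent over $\mathbb F_2$, and there are $O((n\log n)^t)<n^{2t}$ deletions. Thus the final $X'$ is nonempty.

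We claim that every term $T_i\ell_i$ has nonnegative sum over $X'\times Y$. Split $T_i$ into an address part $T$ and a table part $T'$. The claim is trivial if $T$ vanishes on $X'$ or $T'$ vanishes on $Y$.

Otherwise let $w$ be the indicator of $\{x\in X':T(x)=1\}$, viewed as a function on $X$. This set has at least $|X|/n^{2t}$ points, so (6.1) holds for constants with $R=n^{2t}\le1/(4\delta)$. The set $Y''=\{y\in Y:T'(y)=1\}$ is at least a $4\eta$ fraction of $Y$. By (b), for each $x\in X$ the form $\ell_i$ is negative on at most half of $Y''$. Lemma 6.1 on $X\times Y''$, with $m=1$, proves the claim. Hence $\ell$ has nonnegative sum over $X'\times Y$.

**Rule 2.** The polynomials of degree less than $d$ in the address variables span a space of functions on $X$ of dimension $D\le(3n^6M)^{d-1}$. Take the weights of Lemma 6.2. For large $n$,
$$\delta R\le\frac{n^2}{M^d}\cdot2(3n^6M)^{d-1}=\frac{2\cdot3^{d-1}n^{6d-4}}{M}\le\frac1{4d}.$$
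Pad each product to $d$ factors with the constant 1. By Lemma 6.1 every product has nonnegative weighted mean. So does $\ell$, and the weights are not all zero.

**Rule 3.** Fix $y\in Y$. Since $2\delta<1$, condition (a) gives an $x\in X$ at which both premises hold. □

**Theorem 6.4.** *Fix $d,t\ge1$ and let $n$ be a sufficiently large power of two. Then $K_n$ and $F_n$ have size $n^{O(1)}$, the CNF $F_n$ has width $O(\log n)$, and:*

1. *$K_n$ is refuted by $d$ rounds of $SA_*$, and $K_n$ has a tree-like $LS$ derivation of polynomial size from $F_n$.*
2. *Every $L(d,t)$ refutation of $K_n$, of $F_n$, or of their union has $2^{\Omega(\sqrt n)}$ lines.*

*Proof.* The size and width bounds follow from Definitions 4.1 and 4.3. Part 1 is Theorem 4.2 together with Lemma 4.4.

Suppose that a refutation has at most $2^{k-1}$ lines. Theorem 5.2 gives a non-initial line that is negative throughout a rectangle $X\times Y$, where $Y$ is balanced and all earlier lines are shielded. This contradicts Lemma 6.3. Since $k=\Omega(\sqrt n)$, part 2 follows. □

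**Corollary 6.5.** *DAG-like $LS_+$, even with cutting planes steps, does not polynomially simulate tree-like $LS_*$ on CNF formulas. For all fixed $d,t\ge1$, the system $L(d,t)$ does not polynomially simulate $L(d+1,1)$. Both separations are exponential.*

*Proof.* Derive $K_n$ from $F_n$ by Lemma 4.4, repeating the derivation each time an inequality is used, and finish with the identity of Theorem 4.2. This gives an $L(d+1,1)$ refutation of polynomial size. For $d=1$ it is a tree-like $LS_*$ refutation. The lower bounds follow from Theorem 6.4 and Observation 3.1. □

## 7 Open Problems

The main remaining question is the converse: can $LS_+$ be exponentially stronger than DAG-like $LS_*$? Our weights are nonnegative, so they cannot detect any advantage of squares. It would also be interesting to let $t$ grow as a power of $n$. That needs a different encoding, because $O(\log n)$ literals determine an address. Finally, Worah [18] asked whether products of constraints help for the travelling salesman problem. We do not know whether a natural relaxation of that kind shows the exponential saving in cuts proved here.

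## A Reweighting

*Proof of Lemma 6.2.* Let $\phi_x\in\mathbb R^D$ list the values at $x$ of a basis of $\mathcal G$, and put $\gamma=2D/|X|$. For $\varepsilon>0$ and $s\in[0,1]^X$ define
$$G=\varepsilon\,\mathrm{Id}+\sum_xs_x\phi_x\phi_x^{\mathsf T},\qquad\tau_x=s_x\,\phi_x^{\mathsf T}G^{-1}\phi_x.$$
The set of $s$ with $\tau_x\le\gamma$ for all $x$ is compact and contains 0. Choose $s$ in it to maximize $\sum_xs_x$.

Increasing $s_x$ does not increase $\tau_{x'}$ for any $x'\ne x$. So $s_x<1$ implies $\tau_x=\gamma$. On the other hand,
$$\sum_x\tau_x=\operatorname{tr}(\mathrm{Id}-\varepsilon G^{-1})\le D.$$
Hence at most $|X|/2$ points have $s_x<1$, and $\sum_xs_x\ge|X|/2$.

For $g(x)=h^{\mathsf T}\phi_x$, the Cauchy-Schwarz inequality gives
$$s_xg(x)^2\le\tau_x\,h^{\mathsf T}Gh\le\gamma\Big(\varepsilon\|h\|^2+\sum_{x'}s_{x'}g(x')^2\Big).$$
Let $\varepsilon\to0$ along a sequence on which $s$ converges, and put $w(x)=\sqrt{s_x}$ for the limit. Then $w$ is not identically zero. With $B=\max_xw(x)|g(x)|$ we obtain
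$$B^2\le\gamma\sum_xw(x)^2g(x)^2\le\gamma B\,\langle|g|\rangle,$$
which gives (6.1). □
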